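# When Are OLS Residuals Enough for Testing Heteroscedasticity in High-dimensional Regressions?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The heteroscedasticity tests of Li and Yao use the OLS residuals and discard the design matrix. We determine exactly when this costs no power asymptotically. The design and the errors are Gaussian, and the error variances are arbitrary but do not depend on the covariates. With $n$ observations and $p\le n-2$ covariates, every invariant test is asymptotically matched by a test based on the residuals alone, simultaneously against all variance profiles, if and only if
$$p\gg n^{1/3}\qquad\text{and}\qquad n-p\gg n^{1/2}(\log n)^{-1/4}.$$
Below either threshold, there is a profile that an invariant test detects without error while all residual tests are asymptotically powerless. As an application, for $n^{1/3}\ll p\ll n$, the number of error-free observations needed for detection is of order $(np)^{1/4}$. A residual test attains this order, whereas the tests of Li and Yao need at least order $\sqrt n/\log n$.

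## 1 Introduction

We work with the regression
$$y_i=X_i\beta+\varepsilon_i,\qquad \varepsilon_i=\sigma_i\eta_i,\qquad i=1,\dots,n, \tag{1}$$
in which $X_i$ is a row of $p$ covariates, $\beta$ is unrestricted and the $\eta_i$ are independent standard normals. The hypothesis of interest is
$$H_0:\ \sigma_1^2=\dots=\sigma_n^2 .$$
The alternative is unstructured: $\sigma=(\sigma_1,\dots,\sigma_n)$ may be any fixed vector.

Li and Yao (2015) start from the likelihood ratio for this alternative and replace the maximum likelihood estimator of $\beta$ by the OLS estimator. This gives their approximate likelihood-ratio test (ALRT). They also propose a coefficient-of-variation test (CVT). Both statistics are functions of the residual vector alone, and under a Gaussian design their null limits do not involve $p/n$. However, the joint law of the residuals and the design carries more information about $\sigma$ than the law of the residuals. We ask how much power a test can gain by using it.

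Later work has mainly widened the range in which such tests are valid. Bai, Pan and Yin (2016) treat the CVT for fixed designs and non-normal errors, under both hypotheses. Shinkyu (2022) uses Lasso residuals to allow $p>n$. Shah and Bühlmann (2018) construct tests that use scaled residuals together with the design. Optimality results are available in neighbouring problems:

- Kotekal and Kundu (2023) study smooth variance functions.
- Cai, Jeng and Jin (2011) study heteroscedastic mixtures without covariates.
- Ingster, Tsybakov and Verzelen (2010) relate the detection boundary of sparse regression to that of the sequence model.
- Fan et al. (2026) find the sample size needed to learn the law of i.i.d. regression coefficients.
- Diakonikolas et al. (2025) and Compton and Schramm (2026) study the recovery of $\beta$ when some observations are error-free.

To our knowledge, no earlier result compares all residual tests with all invariant tests.

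We show that the residual tests form an asymptotically complete class exactly when $p^3/n\to\infty$ and $(n-p)^4\log n/n^2\to\infty$. The comparison concerns the whole power function and imposes no boundedness, sparsity or moment condition on $\sigma$. In particular, discarding the design is harmless when $p/n$ tends to a limit in $(0,1)$, and can cost all of the power in the classical setting of fixed $p$.

Section 2 states the two halves of this result. Section 3 uses it to measure the room for improving the ALRT and the CVT. Section 4 discusses limitations, and the Appendix contains the proofs.

## 2 Main results

Put $k=n-p$ and $\ell=\log n$. We always take $p\ge1$ and $k\ge2$, and use the following assumptions.

- **Assumption (a):** The errors are independent $N(0,\sigma_i^2)$ variables, independent of the design. The *profile* $\sigma$ is non-random, with $\sigma_i\ge0$, and is normalised so that $\sum\sigma_i^2=n$.
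- **Assumption (b):** The rows of the design $\mathbf X$ are independent $N(0,\Sigma)$ vectors, with $\Sigma$ nonsingular.
- **Assumption (c):** $p/n^{1/3}\to\infty$.
- **Assumption (d):** $k\,\ell^{1/4}/n^{1/2}\to\infty$.

A test $\phi(\mathbf X,Y)\in[0,1]$ is *invariant* if it is unchanged by reordering the observations and by $Y\mapsto tY+\mathbf X\gamma$, for $t>0$ and $\gamma\in\mathbb R^p$. The White and Breusch–Pagan tests are examples. A *residual test* is an invariant test that depends only on $r=\hat\varepsilon/\|\hat\varepsilon\|$, where $\hat\varepsilon$ is the OLS residual vector. The ALRT and the CVT are residual tests, with statistics
$$T_1=-\frac1n\sum_i\log(nr_i^2),\qquad T_2=n\sum_i r_i^4-1 .$$

Write $P_\sigma$ and $E_\sigma$ for the model in which the entries of $\sigma$ are put in uniformly random order. This does not change the power of an invariant test. The subscript $0$ refers to $H_0$.

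Let $\Delta_n$ be the infimum of all $\Delta\ge0$ with the following property: for every invariant test $\phi$ there is a residual test $\psi$ such that
$$E_0\psi\le E_0\phi+\Delta\qquad\text{and}\qquad E_\sigma\psi\ge E_\sigma\phi-\Delta\quad\text{for every }\sigma .$$
The choice $\psi\equiv1/2$ shows that $\Delta_n\le1/2$.

### 2.1 A complete class of residual tests

**Theorem 1.** *Under Assumptions (a)–(d), $\Delta_n\to0$.*

One $\psi$ serves for all profiles. By conditioning, it also serves for random profiles independent of $\mathbf X$, and hence for errors drawn from any normal scale mixture. Multiplying $\psi$ by a factor $1-o(1)$ restores any fixed positive level. The power envelopes of invariant tests and of residual tests at that level therefore agree asymptotically, uniformly in $\sigma$.

The test $\psi$ is explicit. Let $g=\chi_n r$, where $\chi_n$ is an independent chi variable with $n$ degrees of freedom. Under $H_0$, $g\sim N(0,\mathbf I_n)$. Define
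$$M=\min\Big\{\ell,\ \frac{p}{(np)^{1/4}},\ \frac{k\ell^{1/4}}{\sqrt n}\Big\}^{1/5},\qquad U=\frac{\sqrt\ell}{10},\qquad \omega(t)=\int_0^U\cosh(ut)e^{-u^2}du,$$
and
$$T_3=\frac{\sum_i\{e^{-ng_i^2/(2p)}-(1+n/p)^{-1/2}\}}{(np)^{1/4}},\qquad T_4=\frac{\sum_i\{\omega(g_i)-E_0\omega(g_i)\}}{\sqrt n\,\ell^{1/4}} .$$
Assumptions (c) and (d) say that $M\to\infty$. With $G(t)=P(|N(0,1)|>t)$, let $R$ be the event that at least one of the following holds:

1. $\max_i|g_i|>\sqrt{3\ell}$;
2. $\sqrt n(T_2-2)>\ell$;
3. $\#\{i:|g_i|>t\}>nG(t)+\ell\{\sqrt{nG(t)}+1\}$ for some $t=j/\sqrt\ell$, with integer $0\le j\le2\ell$;
4. $T_3>M$;
5. $T_4>M$.

The third check is a form of higher criticism (Donoho and Jin, 2004). The test $\psi$ rejects on $R$, and otherwise rejects with probability $\bar\phi(r)=E_0(\phi\mid r)$. That is, outside $R$ it applies $\phi$ to the observed residuals and an *artificial* design, drawn from its null law given $r$. Theorem 1 rests on the following lemma.

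**Lemma 1.** *Under Assumptions (a)–(d), $P_0(R)\to0$ and*
$$\sup_\sigma\ \sup_{\phi\ \mathrm{invariant}}\big|E_\sigma[(\phi-\bar\phi)\mathbf 1_{R^c}]\big|\to0 .$$

### 2.2 Necessity of both thresholds

**Theorem 2.** *Suppose that Assumptions (a) and (b) hold. If (c) or (d) fails, then $\Delta_n$ does not tend to $0$. If $p=o(n^{1/3})$ or $k=o(n^{1/2}\ell^{-1/4})$, then $\Delta_n\to1/2$.*

One example gives both thresholds. Let $\sigma^{(m)}$ have $m$ zero entries and $n-m$ equal positive entries. Under $\sigma^{(p+1)}$, some $p+1$ rows of $(\mathbf X,Y)$ are linearly dependent, an event of probability zero under $H_0$. The next lemma shows that the residuals can miss this.

**Lemma 2.** *Under Assumptions (a) and (b), the law of $r$ under $\sigma^{(m)}$ is contiguous to its null law in each of the following cases:*

*(i) $p=o(n)$ and $m=O((np)^{1/4})$;*

*(ii) $m=p+1$ and $k=O(n^{1/2}\ell^{-1/4})$.*

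*If $O$ is replaced by $o$, the total variation distance between the two laws tends to $0$.*

The thresholds can be understood informally as follows. For small $p$, an error-free observation has a residual of size $\sqrt{p/n}$. About $\sqrt{np}$ ordinary residuals are equally small, and their number fluctuates by $(np)^{1/4}$. This fluctuation hides $p+1$ extra ones when $p\lesssim n^{1/3}$.

For small $k$, the $k-1$ noisy observations have residuals with about twice the variance of the others. Variance two is where the chi-square divergence from $N(0,1)$ just becomes infinite (compare Cai, Jeng and Jin, 2011). Its truncated version is of order $\sqrt\ell$, which leads to the quantity $k^2\sqrt\ell/n$.

## 3 How far the ALRT and the CVT can be improved

Theorem 1 turns lower bounds for residual tests into lower bounds for all invariant tests.

**Theorem 3.** *Suppose that Assumptions (a)–(c) hold and $p=o(n)$. Consider the alternative $\sigma^{(m)}$ with $m\le n/2$.*

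*(i) If $m=o((np)^{1/4})$, then power minus size tends to $0$ for every sequence of invariant tests.*

*(ii) If $m/(np)^{1/4}\to\infty$, then $T_3\to\infty$ in probability, whereas $T_3=O_P(1)$ under $H_0$.*

*(iii) The power of the ALRT tends to its nominal level if $m=o(\sqrt n/\log n)$. That of the CVT does so if $m=o(\sqrt n)$.*

When $p=\sqrt n$, for example, the detectable number of error-free observations can be lowered from at least $n^{1/2}/\log n$ to order $n^{3/8}$. No invariant test can lower it further.

## 4 Conclusion and discussion

For Gaussian designs and unstructured variances, the reduction to OLS residuals is asymptotically lossless precisely under Assumptions (c) and (d). In that range the ALRT and the CVT can still be improved by polynomial factors, but every improvement available to an invariant test can be made without the design.

The theorem does not cover variances that depend on the covariates, where a test aimed at the right covariate can benefit from the design. It also uses the rotation invariance of the Gaussian design, and we do not know whether the same thresholds hold for other designs. Finally, $R$ was chosen for the proof, and we make no claim about its finite-sample performance.

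## Appendix A. Technical proofs

Throughout, $n$ is large, $C$ is a constant that may change from line to line, and $f_\tau$ is the $N(0,\tau)$ density. We write $u\preceq v$, or $u=O^*(v)$, if $|u|\le\ell^Cv$ with an absolute constant $C$. Put $N=n-1$ and $d=k-1$. The random permutation of the profile is $\pi$.

**A representation of the data.** Let $W=\operatorname{span}(\mathbf X,Y)^\perp$, a subspace of dimension $d$. The space $\operatorname{col}(\mathbf X)^\perp=W\oplus\mathbb Rr$ is uniformly distributed, and $\mathbf X$ is independent of $\varepsilon$. The law of $\mathbf X$ given $(r,W)$ is therefore free of $\sigma$, so we may treat an invariant test as a function of $(r,W)$.

Given $\varepsilon$, the cotangent of the angle between $r$ and $\varepsilon$ is distributed as $\chi_k/\chi_p$, a ratio of independent chi variables. The orthogonal maps fixing $\varepsilon$ preserve the conditional law of $(r,W)$ and act transitively on pairs with a given angle. Take an independent $\xi\sim N(0,\mathbf I_n)$, and put $w=\varepsilon/\|\varepsilon\|$ and $\xi_\perp=\xi-\langle\xi,w\rangle w$. We may then assume that
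$$r=\frac{\xi+a\varepsilon}{\|\xi+a\varepsilon\|},\qquad a=\frac{\|\xi_\perp\|\chi_k/\chi_p-\langle\xi,w\rangle}{\|\varepsilon\|}, \tag{2}$$
and that $W$ is conditionally uniform among the $d$-dimensional subspaces of $\{\varepsilon,\xi\}^\perp$.

Set $a_0=\sqrt{k/p}$, $h=(1/k+1/p)^{1/2}$ and $F=\chi_k/(a_0\chi_p)$. Then
$$a/a_0=\alpha F+\gamma,\qquad \alpha=\frac{\|\xi_\perp\|}{\|\varepsilon\|},\qquad \gamma=-\frac{\langle\xi,w\rangle}{a_0\|\varepsilon\|}. \tag{3}$$

**The frozen model.** From here through Section A.5, Assumptions (a)–(d) hold, so $h\le2n^{-1/6}$. In the *frozen model*, $a$ in (2) is replaced by a constant with $|a/a_0-1|\le\ell^2h$. Put
$$c=\frac{a^2}{1+a^2},\quad b=1-c,\quad x=\sqrt c\,\varepsilon+\sqrt b\,\xi,\quad z=\sqrt b\,\varepsilon-\sqrt c\,\xi,\quad \tau_j=c\sigma_j^2+b .$$
Both $nc/k$ and $nb/p$ equal $1+O^*(h)$. Also $\tau_j\ge b$, $\sum\tau_j=n$ and $r=x/\|x\|$, and $W$ is uniform in $\{x,z\}^\perp$.

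Given $\pi$, the $x_i$ are independent $N(0,\tau_{\pi(i)})$. Given $(x,\pi)$, the $z_i$ are independent $N(\mu_i,v_i)$, where
$$\mu_i=\sqrt{\frac bc}\Big(1-\frac1{\tau_{\pi(i)}}\Big)x_i,\qquad v_i=\frac{\sigma_{\pi(i)}^2}{\tau_{\pi(i)}}=1+\frac bc\Big(1-\frac1{\tau_{\pi(i)}}\Big)\le\frac1c . \tag{4}$$
All estimates in this model will be uniform in $\sigma$ and $a$.

To compare the two models, let $V=1+kn^{-2}\sum\sigma_j^4$, and suppose that $V\le1+\ell^2$. Chebyshev's inequality gives $\alpha-1=O_P(h\sqrt V)$, $\gamma=O_P(h)$ and $F-1=O_P(h)$. For $1\le A\le\ell^2$, define
$$\mathcal E_A=\{|a/a_0-1|\le Ah,\ \alpha\ge\tfrac12,\ F\ge\tfrac12\}.$$
Its probability tends to one as $n$ and $A/\sqrt V$ tend to infinity. The density of $\log\chi_j$ is at most $C\sqrt j$, so that of $\log F$ is at most $C/h$. By (3), we obtain the following domination property.

**(D)** *The law of $(a,\pi,\varepsilon,\xi)$ restricted to $\mathcal E_A$ is at most $CA$ times the law under which $a/a_0$ is uniform on $[1-Ah,1+Ah]$ and independent of $(\pi,\varepsilon,\xi)$.*

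### A.1 Random subspaces and permanents

For a unit vector $u\in\mathbb R^N$, let $\nu_u$ be the uniform law on the $d$-dimensional subspaces of $u^\perp$. Let $\nu$ be the uniform law on all $d$-dimensional subspaces of $\mathbb R^N$. For real $0<s<N-1$, put
$$K_s(q)=\frac{\mathrm B(\frac12,\frac{N-1}2)}{\mathrm B(\frac12,\frac{N-1-s}2)}\,(1-q^2)^{-s/2},$$
where $\mathrm B$ is the beta function. The next lemma uses the spectrum of a Radon transform, an approach also taken by Klartag and Regev (2011).

**Lemma 3.** *Let $\rho$ be a finite positive measure on the unit sphere of $\mathbb R^N$, with mass $|\rho|$, and let $d\le s<N-1$. With the kernels evaluated at $\langle u,u'\rangle$,*
$$\Big\|\int\nu_u\,d\rho(u)-|\rho|\nu\Big\|_1^2\le\iint(K_d-1)\,d\rho\,d\rho\le\frac{d(N-s)}{s(N-d)}\iint K_s\,d\rho\,d\rho .$$

*Proof.* The normalised zonal polynomial of degree $2j$ is ${}_2F_1(-j,j+\frac{N-2}2;\frac{N-1}2;1-q^2)$. Under the uniform law weighted by $K_s$, the variable $1-q^2$ is $\mathrm{Beta}(\frac{N-1-s}2,\frac12)$. The Funk–Hecke formula and the Pfaff–Saalschütz sum show that $K_s$ has eigenvalue
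$$\theta_j(s)=\frac{(1/2)_j\,(s/2)_j}{((N-1)/2)_j\,((N-s)/2)_j}$$
on harmonics of degree $2j$, where $(\cdot)_j$ is the rising factorial. Its eigenvalues on odd degrees vanish.

Let $\rho_{2j}$ be the harmonic component of $\rho$ of degree $2j$. The kernel $K_s$ is a nonnegative combination of the positive semidefinite kernels $q^{2i}$. Monotone convergence therefore gives
$$\iint K_s\,d\rho\,d\rho=\sum_{j\ge0}\theta_j(s)\|\rho_{2j}\|^2 .$$
For $j\ge1$, $\theta_j(d)/\theta_j(s)\le\theta_1(d)/\theta_1(s)$. This proves the second inequality.

If $\rho$ has a continuous density, the density of $\int\nu_u\,d\rho$ with respect to $\nu$ at $W$ is the average of that density over the sphere of $W^\perp$. For $W\sim\nu$, two independent uniform points of this sphere have joint density $K_d$ with respect to the product uniform law. The variance of the density is thus $\iint(K_d-1)\,d\rho\,d\rho$, and Cauchy–Schwarz gives the first inequality.

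For general $\rho$, smooth by the heat kernel. This reduces every $\|\rho_{2j}\|$, and the variation norm is weakly lower semicontinuous. ∎

The next bound adapts an argument of Han and Niles-Weed (2024) for doubly stochastic matrices. We allow unequal row sums and require no spectral gap.

**Lemma 4.** *Let $H$ be an $n\times n$ positive semidefinite matrix with positive entries. Let $H_j$ be its row means, $\bar H$ their mean, and $T=n^{-1}\sum_jH_{jj}/H_j$. Then $\operatorname{per}(H)/n!\le e(n+1)^T\bar H^n$.*

*Proof.* The matrix $\tilde H_{jl}=H_{jl}/(n\sqrt{H_jH_l})$ is positive semidefinite and similar to a stochastic matrix. Its eigenvalues $\theta_i$ lie in $[0,1]$ and sum to $T$.

Let $Z$ be circular complex Gaussian with covariance $\tilde H$, and put $t=n/(n+1)$. Wick's formula and the arithmetic–geometric mean inequality give
$$\operatorname{per}\tilde H=E\prod_j|Z_j|^2\le\frac{E\|Z\|^{2n}}{n^n}\le\frac{n!}{(nt)^n}Ee^{t\|Z\|^2}=\frac{n!}{(nt)^n}\prod_i\frac1{1-t\theta_i}.$$
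Now use $t^{-n}\le e$, $1-t\theta\ge(1-t)^\theta$, and $\operatorname{per}H=n^n(\prod H_j)\operatorname{per}\tilde H$ with $\prod H_j\le\bar H^n$. ∎

### A.2 The profiles that escape $R$

Let $J_+$, $J_-$ and $J_0$ be the sets of $j$ with $\tau_j>1+1/\ell$, with $\tau_j<1-1/\ell$, and with $|\tau_j-1|\le1/\ell$, respectively. Consider the following conditions.

- **(C1)** $\sum_j(\tau_j-1)^2\preceq\sqrt n$.
- **(C2)** $\sum_{j\in J_+}f_{\tau_j}(t)\preceq\sqrt{nf_1(t)}+1$ for $|t|\le2\sqrt\ell$.
- **(C3)** $\sum_{j:\tau_j\le1/2}\sqrt{b/\tau_j}\le M^2(np)^{1/4}$.
- **(C4)** If $c\le1/4$, the $n-k$ smallest $\sigma_j^2$ sum to at least $n/\ell$.

**Lemma 5.** *In the frozen model, suppose that $\max\tau_j\le2\ell^2$. The logarithmic exponents in (C1) and (C2) can be fixed so that the following holds. If (C1) or (C2) fails, then $P(R^c)\le\ell^{-3}$. If both hold, then $V\le6$, and failure of (C3) or (C4) implies $P(R^c)=o(1)$.*

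*Proof.* Write $g=\kappa x$, where $\kappa=\chi_n/\|x\|$. Since $R$ is symmetric, we may condition on $\pi$.

**Condition (C1).** By Chebyshev's inequality, with probability at least $1-\ell^{-3}$,
$$\sum x_i^4=3\sum\tau_j^2+O^*(\sqrt n),\qquad \sum x_i^2=n+O^*(\sqrt n).$$
Then $T_2-2=3n^{-1}\sum(\tau_j-1)^2+O^*(n^{-1/2})$. Check 2 therefore rejects if (C1) fails with a large enough exponent.

From now on assume (C1). Then $\sum\tau_j^2\le2n$, so $\kappa-1=O_P(n^{-1/2})$. Since $\sum(\tau_j-1)=0$, we also have
$$|J_+|+|J_-|\preceq\sqrt n,\qquad \sum_{J_0}(\tau_j-1)=O^*(\sqrt n). \tag{5}$$

**Condition (C2).** Outside an event of probability $O(\ell^{-6})$, $\kappa\ge\kappa_0=1-\ell^3/\sqrt n$. The count in check 3 is then at least $\#\{i:\kappa_0|x_i|>t\}$, whose variance is at most its mean.

For $|\tau-1|\le2/\ell$ and $0\le t\le2\sqrt\ell$, the first two derivatives of $\tau\mapsto G(t/\sqrt\tau)$ are $O^*(G(t))$. By Taylor expansion on $J_0$ and (5), the mean is at least
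$$nG(t)-O^*(\sqrt n\,G(t))+\tfrac12\sum_{J_+}G(t/\sqrt{\tau_j}).$$
Hence either $P(R^c)\le\ell^{-3}$, or $\sum_{J_+}G(t/\sqrt{\tau_j})\preceq\sqrt{nG(t)}+1$ at every grid point.

In the latter case, take $t'\in[0,2\sqrt\ell]$ and the largest grid point $t\le t'$. Mills' inequalities give $f_\tau(t')\preceq G(t/\sqrt\tau)$ for $\tau\ge1$, and $G(t)\le Cf_1(t')$. This proves (C2).

From now on assume (C2) as well. Evaluating it at $\sqrt{2\ell}$ gives
$$\#\{j:\tau_j\ge3\}\preceq n^{1/3},\qquad\text{so that}\qquad \sum_j(c\sigma_j^2)^2\le3nc+O^*(n^{1/3})\le4k . \tag{6}$$
In particular, $V\le6$.

**Condition (C3).** Let $\Psi(\tau)=(1+n\tau/p)^{-1/2}$ and
$$D_0=\sum_j\{\Psi(\tau_j)-\Psi(1)-\Psi'(1)(\tau_j-1)\}=\sum_j\Psi(\tau_j)-n\Psi(1).$$
The terms of the first sum are nonnegative by convexity. When $\tau_j\le1/2$, the term is at least a constant multiple of $\Psi(\tau_j)$, and hence of $\sqrt{b/\tau_j}$. If (C3) fails, then $D_0\ge M^2(np)^{1/4}/C$.

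With probability tending to one, $\kappa\le\kappa_1=1+M/\sqrt n$. The sum $\sum_i\exp\{-n\kappa_1^2x_i^2/(2p)\}$ has mean at least
$$\kappa_1^{-1}\{n\Psi(1)+D_0\}\ge n\Psi(1)-M\sqrt p+D_0/2,$$
and variance at most $\sqrt{np}+D_0$. Thus $P(T_3>M)\to1$.

**Condition (C4).** Suppose that (C4) fails. The $k$ largest $\tau_j$ then have mean at least $2-c-2/\ell\ge3/2$. By (C1), $k\preceq\sqrt n$, and so $c\le1/\ell$.

Put $\tau_j^*=(1-M/\sqrt n)\min(\tau_j,3)$. By (6), $\sum(\tau_j^*-1)\ge-2M\sqrt n$, and the $k$ largest $\tau_j^*$ have mean in $[2-4/\ell,3]$. Since $\omega$ increases with $|t|$, with probability tending to one we have $\sum\omega(g_i)\ge\sum\omega(x_i^*)$, where $x_i^*$ is $x_i$ rescaled to variance $\tau^*_{\pi(i)}$.

For $Z\sim N(0,\tau)$,
$$E\omega(Z)=\int_0^Ue^{(\tau-2)u^2/2}du,$$
$$E\omega(Z)^2\le\int_0^U\!\!\int_0^Ue^{(\tau-1)(u+u')^2/2-(u-u')^2/2}\,du\,du'\le\sqrt{2\pi}\,Un^{(\tau-1)_+/50}. \tag{7}$$
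The mean is convex in $\tau$, with bounded value and derivative at $\tau=1$. Subtract its tangent at $1$, and apply Jensen's inequality to the $k$ largest terms. This gives
$$E\sum\omega(x_i^*)-nE_0\omega(g_1)\ge kU/2-CM\sqrt n .$$
By (5) and (7), the variance is at most $CU(n+|J_+|n^{1/25})=O(n\sqrt\ell)$. Since $kU\ge M^5\sqrt n\,\ell^{1/4}/10$, we conclude that $P(T_4>M)\to1$. ∎

### A.3 The overlap of two posterior draws

In the frozen model, let $(\pi',z')$ be a conditionally independent copy of $(\pi,z)$ given $x$. Primes will refer to this copy. Define
$$\Gamma=\langle\mu,\mu'\rangle,\qquad L=\#\{i:\pi(i)\in J_+,\ \pi'(i)\in J_+\},\qquad \lambda=1/100 .$$

**Lemma 6.** *Suppose that $\max\tau_j\le2\ell^2$ and (C1)–(C3) hold. There is an event $\mathcal X$, determined by $x$, such that $P(\mathcal X^c\cap R^c)\to0$ and*
$$E\big[e^{\lambda(c|\Gamma|+\ell L)}\mathbf 1_{\mathcal X}\big]\le\exp(n^{1/10}).$$

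*Proof.* Let $\bar f=n^{-1}\sum f_{\tau_j}$. Let $\mathcal X$ be the event that $\max|x_i|\le2\sqrt\ell$ and that the density of $x$, evaluated at $x$, is at least $n^{-1}\prod\bar f(x_i)$. The second requirement fails with probability at most $1/n$. Since $\kappa\to1$ in probability, check 1 gives $P(\mathcal X^c\cap R^c)\to0$.

All integrals in this proof are over $|t|\le2\sqrt\ell$. Put $\zeta_j(t)=\sqrt b(1-1/\tau_j)t$, $e_j=\mathbf 1\{j\in J_+\}$ and
$$H_{jl}=\int\frac{f_{\tau_j}f_{\tau_l}}{\bar f}\exp(\lambda\zeta_j\zeta_l+\lambda\ell e_je_l)\,dt .$$
By Schur's product theorem, $H$ is positive semidefinite. For fixed $x$, so is each kernel $\Gamma^je^{\lambda\ell L}$ in $(\pi,\pi')$, and its conditional mean is therefore nonnegative. Expanding the exponential shows that the expectation with $-\Gamma$ is at most that with $+\Gamma$. Bayes' formula and the definition of $\mathcal X$ now yield
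$$E\big[e^{\lambda(c|\Gamma|+\ell L)}\mathbf 1_{\mathcal X}\big]\le2E\big[e^{\lambda(c\Gamma+\ell L)}\mathbf 1_{\mathcal X}\big]\le2n\,\frac{\operatorname{per}H}{n!}.$$
By Lemma 4, it suffices to prove that $T\preceq n^{5\lambda}$ and $\bar H\le1+O^*(n^{5\lambda-1})$.

Taylor expansion and (5) give $n^{-1}\sum_{J_0}f_{\tau_j}=f_1\{1+O^*(n^{-1/2})\}$ on the range of integration. In particular, $\bar f\ge f_1/2$ there. Condition (C3) gives $\bar f\le2$. We also have $\zeta_j^2\le4\ell$ if $\tau_j\ge1$, and $\zeta_j^2\le(b/\tau_j)\,t^2/\tau_j$ if $\tau_j<1$.

**The trace.** In the row mean $H_j$, keep only $l\in J_0$ and $|t|\le\min(1,\sqrt{\tau_j})$. There $|\zeta_j\zeta_l|\le1$, so $H_j\ge1/(C\ell)$. Moreover,
$$\frac1n\sum_jH_{jj}\le n^\lambda\int\max_j\big(f_{\tau_j}e^{\lambda\zeta_j^2}\big)dt\le n^\lambda\int\big\{n^{4\lambda}+\min(b^{-1/2},|t|^{-1})\big\}dt\preceq n^{5\lambda}.$$
Hence $T\preceq n^{5\lambda}$.

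**The mean.** Put $\tilde\zeta_j=\zeta_j^2e^{\lambda\zeta_j^2/2}$. The inequality $e^y\le1+y+y^2e^{|y|}$ gives
$$\exp(\lambda\zeta_j\zeta_l+\lambda\ell e_je_l)\le1+\lambda\zeta_j\zeta_l+\tilde\zeta_j\tilde\zeta_l+n^{5\lambda}e_je_l .$$
With $\|u\|_*^2=\int u^2/\bar f$, it follows that
$$n^2(\bar H-1)\le\Big\|\sum_jf_{\tau_j}\zeta_j\Big\|_*^2+\Big\|\sum_jf_{\tau_j}\tilde\zeta_j\Big\|_*^2+n^{5\lambda}\Big\|\sum_{J_+}f_{\tau_j}\Big\|_*^2 . \tag{8}$$
We split the first two sums into three parts.

On $J_0$, we have $f_{\tau_j}\zeta_j=f_1\sqrt b\,t\{(\tau_j-1)+O(\ell(\tau_j-1)^2)\}$ and $f_{\tau_j}\tilde\zeta_j\preceq(\tau_j-1)^2f_1$. By (C1) and (5), both partial sums have norm $O^*(\sqrt n)$.

On $J_-$, we have $f_{\tau_j}(|\zeta_j|+\tilde\zeta_j)\le C\sqrt b\,\tau_j^{-1}e^{-t^2/(4\tau_j)}$, a function of norm $O^*(\sqrt b\,\tau_j^{-3/4})$. By (C3) and (5),
$$\sum_{J_-}\sqrt b\,\tau_j^{-3/4}\le2|J_-|+b^{-1/4}M^2(np)^{1/4}\preceq\sqrt n .$$

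On $J_+$, we have $|\zeta_j|+\tilde\zeta_j\preceq n^{2\lambda}$. Write $f_+=\sum_{J_+}f_{\tau_j}$. Then $f_+^2/\bar f\le\min(nf_+,2f_+^2/f_1)\preceq n$, by (C2) applied separately where $nf_1\le1$ and where $nf_1>1$. Thus $\|f_+\|_*^2\preceq n$.

The right side of (8) is therefore $O^*(n^{1+5\lambda})$, as required. ∎

### A.4 Bounds for the subspace kernel

Let $z_\perp$ be the projection of $z$ on $x^\perp$. Put $u=z_\perp/\|z_\perp\|$ and $q=\langle u,u'\rangle$, so that
$$1-q^2=\operatorname{dist}\big(z,\operatorname{span}(x,z')\big)^2/\|z_\perp\|^2 . \tag{9}$$

**Lemma 7.** *Suppose that $\max\tau_j\le2\ell^2$, that (C1)–(C4) hold, and that $k/n\to c_\infty$. For each fixed $B\ge1$ there is an event $\mathcal G\subset\mathcal X$, determined by $(x,\pi,z)$, with $P(\mathcal X\setminus\mathcal G)\le C/B+o(1)$, where $C$ does not depend on $B$, such that:*

*(i) if $c_\infty>0$, then $E[K_s(q)\mathbf 1_{\mathcal G\cap\mathcal G'}]=O(1)$ for $s=N-p/M$;*

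*(ii) if $c_\infty=0$, then $E[(K_d(q)-1)_+\mathbf 1_{\mathcal G\cap\mathcal G'}]\to0$.*

In both cases $\mathcal G$ will require $\mathcal X$ and $|\langle z,x\rangle|\le B\|x\|$. The latter requirement has the stated probability, because $\|x\|^2/n\to1$ and, by (6), $\langle z,x\rangle$ has mean zero and variance $O(n)$. Once $\mathcal G$ is defined, constants may depend on $B$.

*Proof of (i).* Put $p_1=p/M$, $D=p/M^3$ and $\delta_i=v_i-1$. Then $D=o(p_1)$ and $M^2(np)^{1/4}\le D$. Splitting at $\tau_j=1/2$, and using (4), (C1) and (C3), gives
$$\sum_i\delta_i^2+E\|\mu\|^2\le Cb\sum_j(\tau_j-1)^2+C\sum_{\tau_j\le1/2}b/\tau_j\le CD .$$
Let $I=\{i:v_i\ge1/2\}$. Then $|I^c|\le CD$ and $E\|z_{I^c}\|^2\le CD$.

Let $\Lambda$ be the log density of $z_I$, given $(x,\pi)$, with respect to the standard normal law. Then
$$E\Lambda=\tfrac12E\sum_I\{\mu_i^2+\delta_i-\log(1+\delta_i)\}\le CD,$$
and $E\Lambda_-\le1$. Complete the definition of $\mathcal G$ by requiring
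$$\big|\|z\|^2-n\big|\le B\sqrt n,\qquad \max\{\|\mu\|^2,\ \|z_{I^c}\|^2,\ \Lambda\}\le BD .$$
The variable $\|z\|^2$ has mean $n$ and variance $O(n)$. The probability bound follows from the Markov and Chebyshev inequalities. Put $q_0=c_\infty/8$.

**The region $|q|>q_0$.** With $s_1=N-p_1/2$, we have
$$K_s(q)\le(1-q_0^2)^{p_1/4}(1-q^2)^{-s_1/2}.$$
Condition on $(x,\pi,z')$, and choose a plane $\mathcal P\subset\mathbb R^I$ containing $x_I$ and $z'_I$. On $\mathcal G$, (9) gives
$$1-q^2\ge\frac{Q}{1+2BD/n},\qquad Q=\frac{\operatorname{dist}(z_I,\mathcal P)^2}{\|z_I\|^2}.$$
On $\mathcal G$, replacing the law of $z_I$ by the standard normal law costs at most a factor $e^{BD}$. Under that law, $Q\sim\mathrm{Beta}(|I|/2-1,1)$, and
$$EQ^{-s_1/2}=\frac{|I|-2}{|I|-2-s_1}\le n .$$
This region therefore contributes at most $ne^{2BD}(1-q_0^2)^{p_1/4}\to0$.

**The region $|q|\le q_0$.** Consider the Mehler kernel
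$$\mathcal M_t=(1-t^2)^{-n/2}\exp\Big\{\frac{2t\langle z,z'\rangle-t^2(\|z\|^2+\|z'\|^2)}{2(1-t^2)}\Big\}.$$
On $\mathcal G\cap\mathcal G'$, both $\|z_\perp\|$ and $\|z'_\perp\|$ equal $\sqrt n+O(1)$. For $|t-q|\le n^{-1/2}$, the numerator in the exponent is
$$2t(q-t)\|z_\perp\|\|z'_\perp\|-t^2(\|z_\perp\|-\|z'_\perp\|)^2+O(1)=2nt(q-t)+O(1).$$
Taylor expansion gives $\log\mathcal M_t=-\frac n2\log(1-q^2)+O(1)$. The constant in $K_s$ is $O(\sqrt{p_1/n})$, and $(1-q^2)^{p_1/2}\le Ce^{-p_1t^2/4}$. Averaging over these values of $t$, we obtain
$$K_s(q)\le C\sqrt{p_1}\int_{|t|\le2q_0}e^{-p_1t^2/4}\mathcal M_t\,dt . \tag{10}$$
In this range $|t|\le c/2$, while $|\delta_i|\le1/c$. Gaussian integration gives
$$E(\mathcal M_t\mid x,\pi,\pi')=\prod_i(1-t^2\delta_i\delta_i')^{-1/2}\exp\Big\{\frac{2t\mu_i\mu_i'+t^2(\delta_i\mu_i'^2+\delta_i'\mu_i^2)}{2(1-t^2\delta_i\delta_i')}\Big\}.$$
When $\|\mu\|^2$ and $\|\mu'\|^2$ are at most $BD$, this is at most $\exp(t\Gamma+CDt^2)$. The conditional mean of the right side of (10) is then at most $C\exp(2\Gamma^2/p_1)$, and also $|\Gamma|\le BD=o(p_1)$.

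The bound is $O(1)$ if $|\Gamma|\le\sqrt{p_1}$. Otherwise it is at most $C\exp(\lambda c|\Gamma|-\lambda c\sqrt{p_1}/2)$. The expectation of this on $\mathcal X$ tends to zero by Lemma 6, since $\sqrt{p_1}\gg n^{1/10}$. ∎

*Proof of (ii).* Put $y=\sqrt c\,z$, $\bar y=\sqrt c\,\mu$ and $\tilde v_i=cv_i\le1$. Let $I=\{i:\pi(i)\notin J_+\}$ and $\epsilon=3(c+1/\ell)$, so that $\epsilon\to0$.

Given $\pi$, the $y_i$ are independent centred normals with variances $bc\sigma_{\pi(i)}^2+c^2$. These variances sum to $nc\sim k$, and by (6) their squares sum to $O(k)$. On $I$ they are at most $\epsilon$, as are the $\tilde v_i$. Let $S_0$ be the sum of these variances over $I$; it is non-random. We also have
$$E\|\bar y_I\|^2\le\sum_{j\notin J_+}(c\sigma_j^2-c)^2\le2\epsilon nc .$$
Complete the definition of $\mathcal G$ by requiring
$$0.9k\le\|y\|^2\le1.1k,\quad \|y_I\|^2\le S_0+k/100,\quad \|\bar y\|^2\le Bk,\quad \|\bar y_I\|^2\le B\epsilon k,$$
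$$\sum_i(y_i^4+\bar y_i^4)\le Bk,\qquad \sum_I(y_i^4+\bar y_i^4)\le B\epsilon k .$$
The probability bound follows from the Markov, Chebyshev and Jensen inequalities. Since $K_d(q)\le(1-q^2)^{-d/2}$, it suffices to show that $(1-q^2)^{-d/2}-1$ has vanishing expectation on $\mathcal G\cap\mathcal G'$.

**A small-ball bound.** For $\theta>0$, let $n_\theta=\sum_i\min(\tilde v_i/\theta,1)-2$. We claim that, if $j>0$ and $n_\theta\ge j+2$,
$$E\big[(1-q^2)^{-j/2}\mathbf 1_{\mathcal G}\mid x,\pi,\pi',z'\big]\le\Big(\frac{Ck}{\theta n_\theta}\Big)^{j/2}. \tag{11}$$
Let $Q$ be the squared distance from $y$ to a plane containing $x$ and $z'$. Its conditional Laplace transform can only increase if we remove the mean of $y$ and cap the variances at $\theta$. Eigenvalue interlacing and concavity of the logarithm then give, for $t\ge0$,
$$Ee^{-tQ}\le(1+2t\theta)\prod_i\{1+2t\min(\tilde v_i,\theta)\}^{-1/2}\le(1+2t\theta)^{-n_\theta/2}.$$
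Integrating against $t^{j/2-1}$ gives $EQ^{-j/2}\le E(\theta\chi^2_{n_\theta})^{-j/2}\le\{C/(\theta n_\theta)\}^{j/2}$. On $\mathcal G$, (9) gives $1-q^2\ge Q/(2k)$. This proves (11).

**The event $L>k/\sqrt\ell$.** Take $\theta=1/(8\ell)$. We check that $n_\theta\ge k+1$. This is clear if at least $k+3$ of the $\tilde v_i$ are $\ge\theta$.

Otherwise, consider the $n-k$ smallest variances. Each has $c\sigma_j^2\le2$, so the corresponding $\tilde v_i$ is at least $c\sigma_j^2/3$. By (C4), these $\tilde v_i$ sum to at least $k/(4\ell)$, and at most two of them are $\ge\theta$. Hence $n_\theta+2\ge2k-16\ell\ge k+3$.

By (11) with $j=d$, and by Lemma 6, this event contributes at most
$$(C\ell)^{k/2}\exp\big(n^{1/10}-\lambda k\sqrt\ell\big)\to0 .$$

**The event $L\le k/\sqrt\ell$.** Let $\mathcal H$ be its intersection with $\mathcal G\cap\mathcal G'$. We first prove that, for every fixed $A_1>0$,
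$$E\big[(e^{A_1kq^2}-1)\mathbf 1_{\mathcal H}\big]\to0 . \tag{12}$$
On $\mathcal H$, $|q|\le(|\langle y,y'\rangle|+B^2)/(0.8k)$. Decompose
$$\langle y,y'\rangle=\langle y-\bar y,y'\rangle+\langle\bar y,y'-\bar y'\rangle+c\Gamma .$$
By convexity, it suffices to show that $E[(e^{A_2Z^2/k}-1)\mathbf 1_{\mathcal H}]\to0$ for each of these three terms $Z$ and every fixed $A_2>0$.

Given $(x,\pi,\pi',y')$, the first term is centred normal with variance $\sum\tilde v_iy_i'^2$. Split this sum over $I$, $I'$ and the remaining $L$ indices. As $\sum\tilde v_i^2\le Ck$, on $\mathcal G'\cap\{L\le k/\sqrt\ell\}$ the variance is at most
$$1.1\epsilon k+\sqrt{Ck\cdot B\epsilon k}+\sqrt{LBk}=o(k).$$
This settles the first term. The second is treated in the same way, conditioning on $(x,\pi,\pi')$ and using the bounds on $\bar y$.

For the third term, the same splitting gives $c|\Gamma|\le2B\sqrt\epsilon\,k+\sqrt{LBk}=o(k)$. If $c|\Gamma|\le n^{1/8}$, then $(c\Gamma)^2/k\le n^{1/4}/k\to0$. Otherwise,
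$$e^{A_2(c\Gamma)^2/k}\le\exp(\lambda c|\Gamma|-\lambda n^{1/8}/2),$$
and Lemma 6 applies. This proves (12).

If $S_0\le k/100$, then on $\mathcal H$
$$|\langle y,y'\rangle|\le2\sqrt{0.02k\cdot1.1k}+\sqrt{LBk},$$
so $|q|\le1/2$. Hence $(1-q^2)^{-d/2}\le e^{kq^2}$, and (12) finishes the proof.

If $S_0>k/100$, then $\sum_I\tilde v_i\ge k/200$. Apply (11) with $\theta=\epsilon$ and $j=2k$ to get $E[(1-q^2)^{-k}\mathbf 1_{\mathcal G}]\le C_0^k$. For $0<\epsilon_0<1$, distinguishing whether $1-q^2\ge\epsilon_0$ gives
$$(1-q^2)^{-k/2}\le e^{kq^2/\epsilon_0}+\epsilon_0^{k/2}(1-q^2)^{-k}.$$
Choose $\epsilon_0<C_0^{-2}$ and apply (12). ∎

### A.5 Proofs of Lemma 1 and Theorem 1

Under $H_0$, $r$ is uniform on the sphere and $g$ is standard normal. Checks 1 and 2 therefore reject with vanishing probability. By Chebyshev's inequality, check 3 rejects with probability $O(1/\ell)$. The statistics $T_3$ and $T_4$ are centred with bounded variances, the latter by (7). Thus $P_0(R)\to0$.

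Under $H_0$, given $r$, the subspace $W$ has law $\nu$ in $r^\perp$. Hence $\bar\phi(r)=\int\phi(r,W)\,d\nu(W)$.

Take any sequence of profiles and tests. Passing to subsequences, we may assume that $k/n$ converges and that one of the following cases holds throughout.

**Case 1: $(k/n)\max\sigma_j^2>\ell^2$.** Let $i$ carry the largest variance. By (2),
$$\sqrt n\,r_i=\{1+o_P(1)\}\sqrt k\,\varepsilon_i/\|\varepsilon\|+O_P(1).$$
Here $\|\varepsilon\|^2=O_P(n)$ and $\sqrt{k/n}\,|\varepsilon_i|\ge\ell|\eta_i|$. Check 1 therefore gives $P_\sigma(R^c)\to0$.

In the remaining cases $(k/n)\max\sigma_j^2\le\ell^2$. Thus $V\le1+\ell^2$, and $\max\tau_j\le2\ell^2$ in every frozen model.

**Case 2: $V>6$.** By Lemma 5, $P(R^c)\le\ell^{-3}$ in every frozen model. Property (D) with $A=\ell^2$ gives $P_\sigma(R^c)\le o(1)+C/\ell$.

**Case 3: $V\le6$.** Fix $A$ and $B$. Call $a$ *regular* if (C1)–(C4) hold for it. By (D) and Lemmas 5–7, outside an event of probability at most
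$$P_\sigma(\mathcal E_A^c)+CA/B+o(1), \tag{13}$$
the event $R^c$ implies that $\mathcal E_A$ holds, that $a$ is regular, and that $\mathcal G$ holds.

For regular $a$, let $\rho_{a,x}$ be the frozen conditional law of $u$ given $x$, weighted by $\mathbf 1_{\mathcal G}$, by $P(R^c\mid r)$ and by the density in (D). The total weight lies between $0$ and $CA\mathbf 1_{\mathcal G}$. Conditionally on all other variables, $W$ has law $\nu_u$ in $x^\perp$.

The remaining contribution to $|E_\sigma[(\phi-\bar\phi)\mathbf 1_{R^c}]|$ is thus at most the average, over $a$ and the frozen law of $x$, of
$$\Big\|\int\nu_u\,d\rho_{a,x}-|\rho_{a,x}|\,\nu\Big\|_1 .$$
If $c_\infty>0$, apply Lemma 3 with $s=N-p/M$. As $N-d=p$, its factor is at most $1/M$, so Lemma 7(i) bounds the mean square of this norm by $O(A^2/M)$. If $c_\infty=0$, the first inequality of Lemma 3 and Lemma 7(ii) bound the mean square by $o(1)$.

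In both cases the contribution vanishes. Letting $n\to\infty$, then $B\to\infty$, then $A\to\infty$ in (13) proves Lemma 1.

Finally, $\psi=P(R\mid r)+P(R^c\mid r)\bar\phi$ is a residual test. It satisfies
$$E_0\psi\le E_0\phi+P_0(R),\qquad E_\sigma(\phi-\psi)\le E_\sigma[(\phi-\bar\phi)\mathbf 1_{R^c}].$$
Theorem 1 follows. ∎

### A.6 Proofs of Lemma 2 and Theorem 2

By scale invariance, take the positive variances equal to one. For independent uniform $j$-subsets $S,S'$ of $\{1,\dots,n\}$ and $t\ge0$, we use the bound
$$E(1+t)^{|S\cap S'|}\le\sum_i\binom ji\Big(\frac{tj}n\Big)^i\le e^{tj^2/n}. \tag{14}$$

**Lemma 2(i).** Suppose first only that $p=o(n)$ and $m=O(\sqrt n)$. In (3), $\alpha-1$ and $\gamma$ are $O_P(n^{-1/2})=o_P(h)$.

The densities of $(F-1)/h$ are relatively compact in $L^1$: along a subsequence, $p$ is constant or tends to infinity, and in either case they converge. Hence, given $(\varepsilon,\xi)$, the total variation distance between $\alpha F+\gamma$ and $F$ tends to zero in probability. At a cost of $o(1)$, we may take $a=a_0F$ independent of $(\varepsilon,\xi)$.

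Given $a$, the vector $x$ is then a standard normal vector with a uniformly chosen set of $m$ coordinates multiplied by $\sqrt b$. Here $1/b=O_P(n/p)$. Since $\int f_b^2/f_1\le b^{-1/2}$, (14) bounds the second moment of the conditional likelihood ratio by
$$\exp\Big(\frac{m^2}{n\sqrt b}\Big)=\exp\Big\{O_P\Big(\frac{m^2}{\sqrt{np}}\Big)\Big\}.$$
Both conclusions follow by averaging over $a$.

**Lemma 2(ii).** Now $\varepsilon$ is supported on a uniform set $S$ of size $d$. By (2), $r$ is the direction of $\xi_\perp+(\|\xi_\perp\|/\chi_p)\chi_kw$. The factor $\|\xi_\perp\|/\chi_p$ is $1+o_P(k^{-1/2})$ and is independent of $\chi_k$. It can therefore be replaced by $1$ at a cost of $o(1)$ in total variation.

Put $x=\xi_\perp+\chi_kw$. Given $S$, the vector $x_{S^c}$ is standard normal. The vector $x_S$ is independent of it and spherically symmetric, with $\|x_S\|^2\sim\chi^2_{2d}$. Relative to $N(0,2\mathbf I_d)$, its density is maximal at $\|x_S\|^2=2d$. By Stirling's formula, the maximum satisfies
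$$(2d/e)^{d/2}\,\Gamma(d/2)/\Gamma(d)\le C,$$
where $\Gamma$ now denotes the gamma function.

Truncate to $\max_S|x_i|\le2\sqrt\ell$, which removes mass $O(d/n)$. In the second moment of the truncated likelihood ratio, disjoint pairs $S,S'$ contribute at most $1$. Any other pair contributes at most $C^2J^{|S\cap S'|}$, where
$$J=\int_{|t|\le2\sqrt\ell}f_2^2/f_1=O(\sqrt\ell).$$
By (14), the second moment is at most $1+C^2(e^{Jd^2/n}-1)$. This is bounded if $k^2\sqrt\ell=O(n)$, and tends to $1$ if $k^2\sqrt\ell=o(n)$. ∎

**Theorem 2.** Let $\phi$ reject when some $p+1$ rows of $(\mathbf X,Y)$ are linearly dependent. This test is invariant, has size $0$, and has power $1$ against $\sigma^{(p+1)}$.

If (c) or (d) fails, Lemma 2 applies with $m=p+1$ along a subsequence. By contiguity, residual tests with vanishing size have vanishing power along it. Hence $\Delta_n\not\to0$.

In general, $1-2\Delta_n$ is at most the total variation distance between the laws of $r$ under $\sigma^{(p+1)}$ and under $H_0$. The last assertion of Lemma 2 therefore gives $\Delta_n\to1/2$ in the stated cases. ∎

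Zero variances are inessential here. For fixed $n$, the law of $r$ is continuous in $\sigma$ in total variation, because its density given $w$ is a rotation of one fixed density. We may thus replace the zeros by sufficiently small positive numbers, and let $\phi$ reject when some maximal minor of an orthonormal basis of $\operatorname{span}(\mathbf X,Y)$ is sufficiently small in absolute value.

### A.7 Proof of Theorem 3

Assumption (d) holds because $k\sim n$. Part (i) follows from Lemma 2(i) and Theorem 1, applied to $\phi$ and to $1-\phi$.

For (ii), the null bound was shown in Section A.5. Under the alternative, $V\le3$, all $\tau_j$ are at most $2$, and $m$ of them equal $b=o(1)$. The argument for (C3) in Lemma 5 uses only $\sum\tau_j^2=O(n)$, and works for any $M\to\infty$ with $M\le\ell$. Choose such an $M$ with $m>M^2(np)^{1/4}$. Then $P(T_3>M)\to1$ uniformly over the frozen models, and (D) transfers this to $P_\sigma$.

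For (iii), use the reduction in the proof of Lemma 2(i), which requires only $p=o(n)$ and $m=O(\sqrt n)$. Multiplying $m$ coordinates of a standard normal vector by $\sqrt b$ changes $\sum x_i^2$ and $\sum x_i^4$ by $O_P(m)$. It changes $\sum\log x_i^2$ by $m\log b=O_P(m\ell)$. Thus $\sqrt n\,T_1$ changes by $O_P(m\ell/\sqrt n)$ and $\sqrt n\,T_2$ by $O_P(m/\sqrt n)$. Under the stated conditions, both statistics keep their null limits. ∎
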